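\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\title{The preconditioner learned by averaged L-BFGS\\
in stochastic gradient MCMC}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A Langevin sampler can be preconditioned by a running average of limited memory
BFGS (L-BFGS) matrices built from its own increments. Those increments are
shaped by the average, so it is not clear what the average learns. In this work,
we answer this question for Gaussian targets. Let $H$ be the Hessian, $M$ the
memory size and $\gamma^{-1}I$ the initial matrix of L-BFGS. Almost surely,
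every limit point of the average is a function of $H$. For $\gamma\ge\|H\|$, we
bound the eigenvalue ratios of the preconditioned Hessian on both sides by those
given by the Riccati equation $GHG+\mu G=\gamma^{-1}I$, where $\mu$ is fixed by
$\tr(GH)\approx M$. The constants are absolute, and tend to one as
$\gamma/\|H\|$ and $M$ grow. It follows that there is a memory threshold of order
$\tr\sqrt{H/\gamma}$. Below it, the preconditioned condition number stays
proportional to that of $H$. Above it, there is a bound independent of the
smallest eigenvalue of $H$. For large $\gamma$, a single curvature pair learns
$H^{-1}$, up to a scalar, to any prescribed accuracy, and a version of this
statement holds for strongly log-concave targets. For a target with one flat
direction in dimension $d$ and $\gamma=\|H\|$, the threshold is exactly
$2M=d-3$.
\end{abstract}

\section{Introduction}

Stochastic gradient Langevin dynamics (SGLD) \cite{WT} mixes slowly when the
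posterior has very different scales in different directions. The usual remedy is
a preconditioning matrix $G$. For a Gaussian target with Hessian $H$, its quality
is measured by $\kappa(GH)$, the ratio of the extreme eigenvalues of $GH$. Many
methods obtain $G$ by estimating a prescribed matrix, such as the covariance
\cite{HST} or the inverse Fisher matrix \cite{Ti}, and the cost of doing so has
recently been bounded \cite{HMN,HL}.

Quasi-Newton samplers \cite{ZS,SBCR} instead apply L-BFGS \cite{LN} to the recent
history of the chain. Wang, Deng and Lin \cite{WDL} proposed to average the
resulting matrices by stochastic approximation. Their analysis treats the mean
L-BFGS output as a fixed matrix $G_*$, which is not identified. However, a short
Langevin step consists mostly of noise, and the covariance of this noise is
proportional to the current average. The average therefore selects the directions
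in which the Hessian is measured. We ask what this feedback learns, and how much
memory it needs in order to remove ill-conditioning.

The existing theory does not answer this. Spectral bounds for L-BFGS, such as
those in \cite{MR,GGR,WDL,Li}, keep the matrices from degenerating, but they
become worse as the memory grows and do not show that conditioning improves.
Drawing BFGS directions from the current inverse Hessian estimate is an idea of
Gower and Richt\'arik \cite{GR}, used with limited memory in \cite{GGR}. Lin, Ye
and Zhang \cite{LYZ} proved that such directions give a rate of convergence to the
Hessian that is free of the condition number, provided that no update is ever
forgotten. Here each matrix restarts from $\gamma^{-1}I$ and receives only $M$
updates. The closest calculation we know is that of D\"urre, Tyler and Vogel
\cite{DTV}. They give an integral formula for the covariance of a normalized
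Gaussian vector, and show that its eigenvalues are closer together than those of
the original covariance. This is one application of our mean field map with $M=1$
and $\gamma=\infty$.

In this paper, we determine the learned preconditioner for every Gaussian target,
with upper and lower bounds. To our knowledge, bounds of this kind were not known
for any memory size. The results are as follows.
(1) For every $M$ and $\gamma$, the average learns the eigenvectors of $H$
exactly and does not worsen its condition number (Theorem~\ref{thm:align}).
(2) For $\gamma\ge\|H\|$, its eigenvalues follow a Riccati equation up to
absolute constants (Theorem~\ref{thm:main}).
(3) The critical memory is of order $\tr\sqrt{H/\gamma}$, which can stay bounded
as the dimension grows (Corollary~\ref{cor:threshold}).
(4) If some linear preconditioner gives a strongly log-concave target condition
number $L$, then memory one with large $\gamma$ gives at most $L^2$ plus an
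arbitrarily small error (Theorem~\ref{thm:general}). A bound $8L^2$, with a
finite query complexity, is obtained by a different algorithm in \cite{HL}; our
statements are asymptotic in the number of iterations.

Section~\ref{sec:prelim} states the algorithm and introduces the Riccati
equation. Section~\ref{sec:method} derives the identity on which the proofs rest.
The theorems are proved in Section~\ref{sec:analysis}. Section~\ref{sec:examples}
treats two examples, and Section~\ref{sec:conclusion} concludes.

\section{Preliminary}\label{sec:prelim}

\subsection{SGLD with an averaged L-BFGS preconditioner}

The target has density proportional to $e^{-U}$ on $\mathbb R^d$, $d\ge2$. Fix an
integer $M\ge1$, a number $\gamma>0$, a point $\beta_0$, and a positive definite
matrix $G_0=\dots=G_{M-1}$. With independent $\zeta_k\sim\mathcal N(0,I)$ and
gradient noise $\xi_k$, the sampler is
\begin{equation}\label{eq:sgld}
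\beta_{k+1}=\beta_k-\epsilon_kG_k\big(\nabla U(\beta_k)+\xi_k\big)
+\sqrt{2\epsilon_k}\,G_k^{1/2}\zeta_k .
\end{equation}
Gradient differences are taken on a common batch, so the additive noise cancels.
The curvature pairs are thus $s_k=\beta_{k+1}-\beta_k$ and
$y_k=\nabla U(\beta_{k+1})-\nabla U(\beta_k)$. For $k\ge M-1$, the matrix
$\tilde G_{k+1}$ is obtained from $\gamma^{-1}I$ by applying
\begin{equation}\label{eq:bfgs}
W\longmapsto\Big(I-\frac{s_jy_j^T}{y_j^Ts_j}\Big)W
\Big(I-\frac{y_js_j^T}{y_j^Ts_j}\Big)+\frac{s_js_j^T}{y_j^Ts_j}
\end{equation}
for $j=k-M+1,\dots,k$, and
\begin{equation}\label{eq:sa}
G_{k+1}=(1-\omega_{k+1})G_k+\omega_{k+1}\tilde G_{k+1}.
\end{equation}

This is the averaging recursion analyzed in \cite{WDL}, without damping and with
constant $\gamma$. The rule $\gamma=\max\{y^Ty/y^Ts,\delta\}$ used there is
constant when the floor $\delta$ dominates the Hessian. The pseudocode in
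\cite{WDL} also normalizes the step, prunes weights and averages square roots
separately; we do not include these operations.

\begin{assumption}\label{as:target}
The Hessian $\nabla^2U$ is uniformly continuous and takes values in
$\mathcal H=\{A:H\preceq A\preceq LH\}$, for some $H\succ0$ and $L\ge1$. The
$\xi_k$ are bounded, centered, i.i.d.\ and independent of the $\zeta_k$.
\end{assumption}

The target is Gaussian when $L=1$. We write $h_1\ge\dots\ge h_d$ for the
eigenvalues of $H$, and set
\[
B=H/\gamma,\qquad b_i=h_i/\gamma,\qquad
\kappa_-=\liminf_{k\to\infty}\kappa(G_kH),\qquad
\kappa_+=\limsup_{k\to\infty}\kappa(G_kH).
\]

\subsection{A Riccati equation}

For $N>0$, consider the equations
\[
GHG+\mu G=\gamma^{-1}I,\qquad \tr(GH)=N,
\]
where $\mu\in\mathbb R$ and $G\succ0$ is a function of $H$. In terms of the
eigenvalues $z_i=z_i(N)$ of $GH$, they read
\begin{equation}\label{eq:riccati}
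\frac{b_i}{z_i}=z_i+\mu,\quad\text{that is,}\quad
z_i=\sqrt{b_i+\mu^2/4}-\mu/2,\qquad\text{and}\qquad \sum_iz_i=N .
\end{equation}
Each $z_i$ decreases from $\infty$ to $0$ as $\mu$ increases, so there is exactly
one solution, and $z_1\ge\dots\ge z_d$. Up to a scalar, $G$ tends to $I$ as
$N\to0$ and to $H^{-1}$ as $N\to\infty$. The sign of $\mu$ changes when $N$ equals
\[
m=\sum_i\sqrt{b_i}=\tr\sqrt{H/\gamma},
\]
and there $G$ is proportional to $H^{-1/2}$.

\section{Main Method}\label{sec:method}

\subsection{The mean field of L-BFGS}

For $A,G\succ0$, let $\Phi_A(G)$ be the expected L-BFGS matrix built from $M$
independent pairs $(s,As)$ with $s\sim\mathcal N(0,G)$. The update
\eqref{eq:bfgs} depends on $s$ only through its direction, which has density
proportional to $(\det G)^{-1/2}(s^TG^{-1}s)^{-d/2}$ on the unit sphere. Hence
$\Phi_A(G)$ is jointly continuous, real analytic in $G$, and unchanged when $G$
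is rescaled.

Put $X=H^{1/2}GH^{1/2}$ and $F(X)=H^{1/2}\Phi_H(G)H^{1/2}$. Let
$w\sim\mathcal N(0,X)$, $u=w/|w|$ and $P=I-uu^T$. Conjugating \eqref{eq:bfgs} by
$H^{1/2}$ gives
\begin{equation}\label{eq:Y}
Y_0=B,\qquad Y_{j+1}=\E\,[PY_jP+uu^T],\qquad F(X)=Y_M .
\end{equation}
We write matrices in an orthonormal eigenbasis of $X$, with eigenvalues $x_i$.
The matrix $B$ need not be diagonal in this basis. All integrals without limits
are over $t\in(0,\infty)$. Define
\begin{gather*}
p_i=\frac1{1+2tx_i},\qquad q_i=x_ip_i=\frac{1-p_i}{2t},\qquad
\Delta=\prod_ip_i^{1/2},\qquad
v_i(j)=(Y_j)_{ii},\qquad r_i(j)=\frac{v_i(j)}{x_i},\\
\delta_i=\int q_i\Delta,\qquad
\theta_{il}=1-\int\frac{1-p_ip_l}{2t}\,\Delta,\qquad
\sigma_i(j)=\int p_i\Big(1+t\sum_kq_kv_k(j)\Big)\Delta .
\end{gather*}
Note that $\Delta'=-\Delta\sum_kq_k$. If $x_i\ge x_l$, then
$\theta_{ii}\le\theta_{il}\le\theta_{ll}<1$ and $0<\sigma_i(j)\le\sigma_l(j)$.

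\begin{lemma}\label{lem:entries}
We have $v_i(j+1)=\theta_{ii}v_i(j)+x_i\sigma_i(j)$. For $i\ne l$, we have
$\theta_{il}>0$ and $F_{il}=\theta_{il}^MB_{il}$.
\end{lemma}

\begin{proof}
Inserting $|w|^{-2}=\int e^{-t|w|^2}$ and $|w|^{-4}=\int te^{-t|w|^2}$ and
evaluating the Gaussian integrals gives
\begin{equation}\label{eq:moments}
\E u_i^2=\delta_i,\qquad \E u_i^4=3\int tq_i^2\Delta,\qquad
\E u_i^2u_l^2=\int tq_iq_l\Delta\quad(i\ne l).
\end{equation}
The first formula is that of \cite{DTV}. Expand
$PYP=Y-uu^TY-Yuu^T+(u^TYu)uu^T$. Moments that are odd in some coordinate vanish,
so
\[
(Y_{j+1})_{il}=\Big(1-\delta_i-\delta_l+2\int tq_iq_l\Delta\Big)(Y_j)_{il}
+\mathbf 1_{\{i=l\}}\,x_i\sigma_i(j).
\]
The bracket equals $\theta_{il}$, because $q_i+q_l-2tq_iq_l=(1-p_ip_l)/(2t)$. For
$i\ne l$ it also equals $\E[1-u_i^2-u_l^2+2u_i^2u_l^2]>0$.
\end{proof}

\subsection{Comparison of two eigenvalues}

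\begin{lemma}\label{lem:pair}
For $i\ne l$,
\begin{equation}\label{eq:pair}
\frac{F_{ii}}{x_i}-\frac{F_{ll}}{x_l}
=\theta_{il}^M\Big[\frac{B_{ii}}{x_i}-\frac{B_{ll}}{x_l}-K_{il}(x_i-x_l)\Big],
\end{equation}
where $K_{il}=\sum_{j=0}^{M-1}\theta_{il}^{-1-j}J_j>0$ and
\[
J_j=\int p_ip_l\Big[p_ir_i(j)+p_lr_l(j)
+2t\Big(1+t\sum_kq_kv_k(j)\Big)\Big]\Delta .
\]
\end{lemma}

\begin{proof}
Since $p_l-p_i=2t(x_i-x_l)p_ip_l$, we have
\begin{gather}
\theta_{il}-\theta_{ii}=(x_i-x_l)\int p_i^2p_l\Delta,\qquad
\theta_{ll}-\theta_{il}=(x_i-x_l)\int p_ip_l^2\Delta,\notag\\
\sigma_l(j)-\sigma_i(j)=(x_i-x_l)\int2tp_ip_l
\Big(1+t\sum_kq_kv_k(j)\Big)\Delta.\label{eq:sigmadiff}
\end{gather}
Lemma~\ref{lem:entries} then gives
$r_i(j+1)-r_l(j+1)=\theta_{il}\big(r_i(j)-r_l(j)\big)-(x_i-x_l)J_j$.
Iterating proves \eqref{eq:pair}.
\end{proof}

If all $K_{il}$ were equal to $(M/\tr X)^2$, a diagonal fixed point of $F$,
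rescaled to have trace $M$, would solve \eqref{eq:riccati} with $N=M$. One side
of this comparison holds for all $X$ and $B$, with $M-\frac12$ in place of $M$.

\begin{lemma}\label{lem:K}
For $i\ne l$, we have $K_{il}\ge(M-\frac12)^2/(\tr X)^2$.
\end{lemma}

\begin{proof}
Both sides are homogeneous of degree $-2$ in $X$, so let $\tr X=1$. Put
$a=x_i+x_l\le1$, $n=\int p_ip_l\Delta$ and $\theta=\theta_{il}$. By the AM--GM
inequality and $p_k^{1/2}\ge e^{-tx_k}$,
\[
p_ip_l\Delta\ge\phi(t):=(1+at)^{-3}e^{-(1-a)t}.
\]
With $\ell=1+a(1-a)t$, differentiation gives
\[
-\frac{d}{dt}\,\frac{(1+at)\phi}{\ell}
=\Big(1+\frac{2a}{\ell}-\frac{a^2}{\ell^2}\Big)\phi\le(1+2a-a^2)\phi .
\]
Integrating, we obtain $1/n\le1+2a-a^2\le2$.

The definitions give $1-\delta_i=\theta+x_ln$, $1-\delta_l=\theta+x_in$ and
$\delta_i\ge x_in$. In particular $\theta+an\le1$. Define $\nu\in[0,\frac15]$ by
$1-\nu=1/(1+a-a^2)$. Then
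\begin{equation}\label{eq:nu}
\frac n\theta\ge\frac1{1/n-a}\ge1-\nu,\qquad \frac1\theta\ge1+\nu,\qquad
\frac{(1-\delta_i)(1-\delta_l)}{\theta^2}\ge1+\nu .
\end{equation}
For the last two inequalities, note that each left side is at least
$1+an/\theta$, and that $\nu=a(1-a)(1-\nu)\le an/\theta$.

Jensen's inequality in \eqref{eq:Y} gives
$v_i(j+1)\ge(1-\delta_i)^2v_i(j)+\delta_i$. Therefore, by AM--GM,
\[
r_i(j)\ge\frac{\delta_i}{x_i}\sum_{k=0}^{j-1}(1-\delta_i)^{2k}
\ge j(1-\delta_i)^{j-1}\int p_i\Delta ,
\]
and likewise for $l$. By Cauchy--Schwarz, both
$\int p_i\Delta\int p_ip_l^2\Delta$ and $\int p_l\Delta\int p_i^2p_l\Delta$ are at
least $n^2$. Also, $p_ip_l\Delta$ is the Laplace transform of a positive random
variable $Q$, so $\int tp_ip_l\Delta=\E Q^{-2}\ge(\E Q^{-1})^2=n^2$. Applying
AM--GM to the first two terms of $J_j$, we get
\[
J_j\ge2n^2\Big(1+j\big[(1-\delta_i)(1-\delta_l)\big]^{(j-1)/2}\Big).
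\]
By \eqref{eq:nu} and $n\ge\frac12$, it follows that $\theta^{-1}J_0\ge\frac45$, and
that for $j\ge1$,
\[
\theta^{-1-j}J_j\ge2(j+1)(1-\nu)^2(1+\nu)^{(j-1)/2}\ge2j .
\]
By log-concavity in $\nu$, the last inequality only has to be checked at $\nu=0$
and $\nu=\frac15$. At $\nu=\frac15$ it holds because $(1+1/j)(6/5)^{(j-1)/2}$ is
smallest at $j=3$, where it equals $\frac85>\frac{25}{16}$. Summing over $j$ gives
$K_{il}\ge M(M-1)+\frac45$.
\end{proof}

\section{Convergence analysis}\label{sec:analysis}

We first relate the algorithm to its mean field, and then apply maximum
principles on the set of limit points.

\subsection{Limit points of the stochastic approximation}

\begin{assumption}\label{as:steps}
The step sizes satisfy $0<\omega_k\le1$, $\sum\omega_k=\infty$,
$\sum\omega_k^2<\infty$, and $0<\epsilon_k=O(k^{-\alpha})$ for some $\alpha>0$.
\end{assumption}

Assumptions~\ref{as:target} and~\ref{as:steps} are in force from now on. The next
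lemma follows the differential inclusion method of \cite{BHS}.

\begin{lemma}\label{lem:limit}
Almost surely, the set $\Lambda$ of limit points of $(G_k)$ is a nonempty compact
set of positive definite matrices, and through each of its points passes a
Lipschitz path $G:\mathbb R\to\Lambda$ with
\begin{equation}\label{eq:inclusion}
\dot G+G\in\operatorname{conv}\{\Phi_A(G):A\in\mathcal H\}
\quad\text{almost everywhere.}
\end{equation}
\end{lemma}

\begin{proof}
Almost surely $s_k\ne0$, and $y_k=A_ks_k$, where $A_k\in\mathcal H$ is the mean
Hessian on $[\beta_k,\beta_{k+1}]$. So $\tilde G_{k+1}$ is a continuous, positive
definite function of $M$ unit vectors and $M$ matrices in $\mathcal H$. Hence all
$\tilde G_k$ and $G_k$ lie in a deterministic compact convex set of positive
definite matrices, and $G_{k+1}-G_k\to0$.

Let $V=1+U-\min U$ and let $p\ge1$ be an integer. Then $V\asymp1+|\beta|^2$,
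$|\nabla U|^2\ge2h_d(V-1)$ and $\|\nabla^2V^p\|\le CV^{p-1}$. Write
$V_k=V(\beta_k)$, and let $\mathcal F_k$ be generated by
$(\xi_j,\zeta_j)_{j<k}$. Taylor's formula gives, for large $k$ and some $c>0$,
\[
\E[V_{k+1}^p\mid\mathcal F_k]
\le(1-2c\epsilon_k+C\epsilon_k^2)V_k^p+C\epsilon_kV_k^{p-1}
\le(1-c\epsilon_k)V_k^p+C'\epsilon_k .
\]
Thus $\sup_k\E V_k^p<\infty$. Taking $p>1/\alpha$ and summing $p$-th moments shows
that $\epsilon_k(V_k+|\zeta_k|^2)\to0$ almost surely. Consequently $s_k\to0$ and
$s_k/\sqrt{2\epsilon_k}=G_k^{1/2}\zeta_k+o(1)$.

Put $k'=k-M+1$ and $\hat A_k=\nabla^2U(\beta_{k'})$. Let $\hat G_{k+1}$ be the
L-BFGS matrix built from the pairs
$(G_{k'}^{1/2}\zeta_j,\hat A_kG_{k'}^{1/2}\zeta_j)$, $k'\le j\le k$. Its conditional
mean given $\mathcal F_{k'}$ is $\Phi_{\hat A_k}(G_{k'})$. For $\rho>0$, let
$\chi_k$ be the indicator that $|\zeta_j|<\rho$ for one of these $j$. By uniform
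continuity,
\[
\|\tilde G_{k+1}-\hat G_{k+1}\|\le C\chi_k+o(1),
\]
with $C$ independent of $\rho$. The series
$\sum\omega_{k+1}\big(\hat G_{k+1}-\Phi_{\hat A_k}(G_{k'})\big)$ and
$\sum\omega_{k+1}(\chi_k-\E\chi_k)$ converge almost surely, since each splits,
according to $k$ modulo $M$, into $M$ martingales bounded in $L^2$. The number
$\E\chi_k$ does not depend on $k$ and tends to zero with $\rho$. Letting
$\rho\to0$ along a sequence, we find that the errors
$R_{k+1}=\tilde G_{k+1}-\Phi_{\hat A_k}(G_k)$ satisfy, for every $T$,
\begin{equation}\label{eq:window}
\lim_{n\to\infty}\ \sup_{n'\ge n}\Big\{\Big\|\sum_{k=n}^{n'}\omega_kR_k\Big\|:
\sum_{k=n}^{n'}\omega_k\le T\Big\}=0 .
\end{equation}

Interpolate the $G_k$ linearly at the times $\sum_{j\le k}\omega_j$. This path is
Lipschitz. Given a limit point, shift the path to the times of a subsequence
converging to it. By Arzel\`a--Ascoli, some of these shifts converge locally
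uniformly to a Lipschitz path $G:\mathbb R\to\Lambda$ through that point. By
\eqref{eq:sa} and \eqref{eq:window}, the distance from
$(G(t+\tau)-G(t))/\tau+G(t)$ to the compact convex set in \eqref{eq:inclusion}
tends to zero with $\tau$. This proves \eqref{eq:inclusion}.
\end{proof}

For a Gaussian target, the compact set $\mathcal X=H^{1/2}\Lambda H^{1/2}$ is
therefore invariant, forward and backward in time, under the analytic equation
\begin{equation}\label{eq:ode}
\dot X=F(X)-X .
\end{equation}

\subsection{Eigenvectors of the learned preconditioner}

\begin{theorem}\label{thm:align}
Let the target be Gaussian. Almost surely, every limit point $G$ of $(G_k)$ is a
function of $H$. The eigenvalues $x_i$ of $GH$ that correspond to the $h_i$
satisfy
\begin{equation}\label{eq:order}
1<\frac{x_i}{x_l}<\frac{h_i}{h_l}\qquad\text{whenever }h_i>h_l .
\end{equation}
In particular $\kappa_+<\kappa(H)$, unless $H$ is a multiple of the identity.
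\end{theorem}

\begin{proof}
Fix an orthonormal eigenbasis of $B$, and suppose that the set $\mathcal X'$ of
elements of $\mathcal X$ that are diagonal in it is nonempty. By
Lemma~\ref{lem:entries}, $F$ preserves diagonal matrices, so $\mathcal X'$ is
compact and invariant. At a maximum or minimum of $x_i/x_l$ on $\mathcal X'$, the
derivative of $\log(x_i/x_l)$ along \eqref{eq:ode} vanishes. By
Lemma~\ref{lem:pair}, at such a point
\begin{equation}\label{eq:balance}
r_i(M)=r_l(M),\qquad\text{equivalently}\qquad
\frac{b_i}{x_i}-\frac{b_l}{x_l}=K_{il}(x_i-x_l).
\end{equation}
As $K_{il}>0$, this forces $x_i=x_l$ if $b_i=b_l$, and \eqref{eq:order} if
$b_i>b_l$. These conclusions hold at both extremes, hence throughout
$\mathcal X'$. It remains to show that every $X\in\mathcal X$ commutes with $B$.

We use a sorting functional in the spirit of \cite{Br}. Consider the compact set
of pairs $(X,e)$, where $X\in\mathcal X$ and $e=(e_1,\dots,e_d)$ is an orthonormal
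eigenbasis of $X$ with $x_1\ge\dots\ge x_d$. Let $X$ belong to a pair that
minimizes
\[
f(X,e)=\sum_i(d-i)\,e_i^TBe_i .
\]
The solution $X(t)$ of \eqref{eq:ode} with $X(0)=X$ is real analytic. By Rellich's
theorem \cite[Chapter II, \S6]{Ka}, it has analytic eigenvalues $x_i(t)$ and
analytic orthonormal eigenvectors $e_i(t)$ near $t=0$. Label them so that
$x_1(t)\ge\dots\ge x_d(t)$ for small $t\le0$. In this moving basis,
\[
\dot x_i=F_{ii}-x_i,\qquad
(x_i-x_l)\,e_l^T\dot e_i=F_{il}=\theta_{il}^MB_{il}\quad(i\ne l).
\]
Suppose $i<l$ and $x_i(0)=x_l(0)$. At $t=0$ we then have $B_{il}=0$. We also have
$\dot x_i\le\dot x_l$, which gives $B_{ii}\le B_{ll}$ by \eqref{eq:pair}. So on
each eigenspace of $X$, the basis $e(0)$ diagonalizes the compression of $B$ in
increasing order. By Ky Fan's principle, $(X,e(0))$ is itself a minimizer of $f$.
Comparing with small $t<0$, we obtain
\[
0\ge\frac d{dt}f(X(t),e(t))\Big|_{t=0}
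=2\sum_{i<l,\ x_i>x_l}(l-i)\,\frac{\theta_{il}^MB_{il}^2}{x_i-x_l}.
\]
Hence $B$ is diagonal in $e(0)$. By the first paragraph, its diagonal entries are
in decreasing order. The minimum of $f$ thus equals $\sum_i(d-i)b_i$, which is the
largest value that $f$ can take on any orthonormal basis. So every pair is a
minimizer, and the argument applies to every $X\in\mathcal X$.
\end{proof}

\subsection{Eigenvalues and the memory threshold}

We now state the main result, using the Riccati eigenvalues $z_i(N)$ of
\eqref{eq:riccati}.

\begin{theorem}\label{thm:main}
Let the target be Gaussian. Almost surely, for every limit point $G$ of $(G_k)$,
the eigenvalues $x_1\ge\dots\ge x_d$ of $GH$ satisfy
\begin{equation}\label{eq:upper}
\frac{x_i}{x_d}\le\frac{z_i(M-\frac12)}{z_d(M-\frac12)},\qquad i=1,\dots,d .
\end{equation}
If $\gamma\ge h_1$, then with $\lambda=1+3(h_1/\gamma)^{1/3}\le4$ they also satisfy
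\begin{equation}\label{eq:lower}
\frac{x_i}{x_d}\ge\frac1\lambda\,\frac{z_i(\lambda(M+6))}{z_d(\lambda(M+6))},
\qquad i=1,\dots,d .
\end{equation}
\end{theorem}

\begin{proof}
By Theorem~\ref{thm:align}, all elements of $\mathcal X$ are diagonal in one
eigenbasis of $B$. For the relevant $z=z(N)$, consider
\[
\Psi(X,i)=\frac{x_i/z_i}{x_d/z_d},\qquad X\in\mathcal X,\quad1\le i\le d.
\]
At a maximum or minimum of $\Psi$ with $i\ne d$, equation \eqref{eq:balance} holds
with $l=d$. Both $\Psi$ and \eqref{eq:balance} are unaffected by rescaling $X$.

\medskip\noindent\emph{Upper bound.}
Let $N=M-\frac12$, and suppose that the maximum of $\Psi$, attained at $(X,i)$,
exceeds $1$. Rescale so that $\tr X=N$, and put $a=x_i/z_i$. Since $i$ maximizes
$x_l/z_l$, we have $a\ge1$. Also $x_d<az_d$. Lemma~\ref{lem:K} gives
$K_{id}\ge1$, so \eqref{eq:balance} and \eqref{eq:riccati} yield
\[
\frac{b_d}{x_d}-x_d\le\frac{b_i}{x_i}-x_i
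=\frac\mu a-\Big(a-\frac1a\Big)z_i
\le\frac\mu a-\Big(a-\frac1a\Big)z_d=\frac{b_d}{az_d}-az_d .
\]
This contradicts $x_d<az_d$, and proves \eqref{eq:upper}.

\medskip\noindent\emph{Lower bound.}
Let $N=\lambda(M+6)$, and suppose that the minimum of $\Psi$, attained at
$(X,i)$, is less than $1/\lambda$. Rescale so that $x_i=z_i$. Then
\begin{equation}\label{eq:touch}
x_l\ge z_l\ \text{ for all }l,\qquad z_1\ge x_i\ge x_d>\lambda z_d .
\end{equation}

We first bound the integrals of $\Delta$. Since $z_d+\mu>0$, we have
$b_1>z_1(z_1-z_d)>z_1^2(1-1/\lambda)$. Thus $z_1^2<\frac43b_1^{2/3}$, and so
$2z_1\le\lambda-1$. Let $p_l^z,q_l^z,\Delta^z$ be the functions $p_l,q_l,\Delta$
with $z$ in place of $x$. By concavity of the logarithm,
$\Delta\le\Delta^z\le(1+2tz_1)^{-N/(2z_1)}$. Put $\Omega=1/(\lambda M+6)$. Then
$M\Omega\le1/\lambda$ and $N-4z_1\ge1/\Omega$, so
\begin{equation}\label{eq:Omega}
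\int\Delta^z\le\frac1{N-2z_1}\le\Omega,\qquad
\int t\Delta^z\le\frac1{(N-2z_1)(N-4z_1)}\le\Omega^2 .
\end{equation}
Moreover $t^2\Delta^z\to0$ at infinity, which justifies the integrations by parts
below.

Next we bound the $\sigma$ terms. As $B\preceq I$ and $P+uu^T=I$, we have
$0\preceq Y_j\preceq I$. Hence \eqref{eq:sigmadiff} gives
\begin{equation}\label{eq:s1}
\sigma_d(j)-\sigma_i(j)\le(x_i-x_d)\int2t(\Delta-t\Delta')
=6(x_i-x_d)\int t\Delta\le6\Omega^2(x_i-x_d).
\end{equation}
By \eqref{eq:moments} we also have $x_l\sigma_l(j)\le2\delta_l$, and therefore
$v_l(j)\le b_1+2M\delta_l$ for $j\le M$. Write $\Delta=\Delta^zD$. The function
\[
-D'/D=\sum_l(q_l-q_l^z)=\sum_l(x_l-z_l)p_lp_l^z
\]
is nonnegative and nonincreasing. So $D$ is nonincreasing and convex, and
$D\le D-tD'\le D(0)=1$. Using $v_l(j)\le1$, $q_l^z\le z_1$ and
$\sum_l\delta_l=1$, we get
\[
\sum_lq_lv_l(j)\le-D'/D+b_1\sum_lq_l^z+2Mz_1 .
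\]
It follows that
\begin{align}
\sigma_i(j)&\le\int(D-tD')\Delta^z-b_1\int t(\Delta^z)'+2Mz_1\int t\Delta^z\notag\\
&\le\Big(1+b_1+\frac{\lambda-1}\lambda\Big)\Omega\le\lambda\Omega,\label{eq:s2}
\end{align}
where the last step uses $b_1\le9b_1^{2/3}/\lambda=(\lambda-1)^2/\lambda$.

Lemma~\ref{lem:entries}, together with $\theta_{ii}\le\theta_{id}\le\theta_{dd}$ and
$\sigma_i\le\sigma_d$, gives
\[
v_i(j+1)-v_d(j+1)\le\theta_{id}\big(v_i(j)-v_d(j)\big)+(x_i-x_d)\sigma_i(j).
\]
By \eqref{eq:s2} and induction,
$v_i(j)-v_d(j)\le b_i+j\lambda\Omega(x_i-x_d)$. Finally, put
$c_l=(1-\theta_{ll})/x_l=\int p_l(1+p_l)\Delta$. Then
$0<c_i\le c_d\le2\Omega$ and $r_l(j+1)-r_l(j)=\sigma_l(j)-c_lv_l(j)$. Summing over
$j$, and using $r_i(M)=r_d(M)$ and \eqref{eq:s1}, we find
\begin{align*}
\frac{b_i}{x_i}-\frac{b_d}{x_d}
&=\sum_{j<M}\big[c_iv_i(j)-c_dv_d(j)+\sigma_d(j)-\sigma_i(j)\big]\\
&\le2M\Omega b_i+(\lambda M+6)M\Omega^2(x_i-x_d)
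\le\frac{2b_i+z_i-z_d}{\lambda}.
\end{align*}
Now $2b_i=2z_i(z_i+\mu)\le(\lambda-1)(z_i+\mu)$. The right side is therefore at
most
\[
z_i+\mu-\frac{z_d+\mu}\lambda=\frac{b_i}{x_i}-\frac{b_d}{\lambda z_d}.
\]
This gives $x_d\le\lambda z_d$, contrary to \eqref{eq:touch}.
\end{proof}

As $h_1/\gamma\to0$ and $M\to\infty$, the prefactor in \eqref{eq:lower} and the
ratio of the two values of $N$ both tend to one, uniformly in the dimension and
the spectrum. The change of sign of $\mu$ at $m=\tr\sqrt{H/\gamma}$ now gives the
threshold.

\begin{corollary}\label{cor:threshold}
For a Gaussian target, the following hold almost surely.
\begin{enumerate}
\item[(i)] If $M-\frac12>m$, then
$\displaystyle\kappa_+\le1+\frac{d\sqrt{b_1}}{M-\frac12-m}$.
\item[(ii)] If $\gamma\ge h_1$ and $N=\lambda(M+6)<m$, then
$\displaystyle\kappa_-\ge\frac{\kappa(H)}{\lambda}
\Big(1+\frac{d\sqrt{b_1}}{2(m-N)}\Big)^{-1}$.
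\item[(iii)] If $0<\eta\le1$ and $\gamma\ge(4d/\eta)^2h_1$, then
$\kappa_+\le1+\eta$ for every $M\ge1$.
\end{enumerate}
\end{corollary}

\begin{proof}
If $N>m$, then $\mu<0$ and $|\mu|\le z_i\le|\mu|+\sqrt{b_i}$. Hence
$|\mu|\ge(N-m)/d$ and $z_1/z_d\le1+\sqrt{b_1}/|\mu|$, which gives (i). If $N<m$,
then $\mu>0$ and $\sqrt{b_i}-\mu/2\le z_i\le\sqrt{b_i}$. Hence $\mu\ge2(m-N)/d$ and
\[
\frac{z_1}{z_d}=\kappa(H)\,\frac{z_d+\mu}{z_1+\mu}
\ge\frac{\kappa(H)}{1+\sqrt{b_1}/\mu},
\]
which gives (ii). For (iii), apply (i) with $m\le d\sqrt{b_1}\le\eta/4$.
\end{proof}

For instance, when $\gamma\ge h_1$, the condition $M\ge2m+1$ gives
$\kappa_+\le d+1$, while $8(M+6)\le m$ gives $\kappa_-\ge\kappa(H)/(4d+4)$.

\subsection{Strongly log-concave targets}

The sufficiency of one curvature pair is not special to Gaussian targets.

\begin{theorem}\label{thm:general}
Let $M=1$, let $L\ge1$ be arbitrary, and suppose that
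$\eta:=(Ld+4)^2Lh_1/(2\gamma)<1$. Then almost surely $\kappa_+\le L/(1-\eta)$.
Consequently, for every limit point $G$, the eigenvalues of all the matrices
$G\nabla^2U(\beta)$ lie in one interval whose endpoints have ratio at most
$L^2/(1-\eta)$.
\end{theorem}

\begin{proof}
Let $x_\pm$ be the largest and smallest eigenvalues of $X=H^{1/2}GH^{1/2}$, with
unit eigenvectors $e_\pm$. Put $a_\pm=H^{1/2}e_\pm/\sqrt{x_\pm}$, so that
$a_\pm^TGa_\pm=1$. Along a path from Lemma~\ref{lem:limit}, we have
$\frac d{dt}\log x_\pm=a_\pm^T\dot Ga_\pm$ almost everywhere. We claim that if
$x_+/x_->L/(1-\eta)$, then
\begin{equation}\label{eq:claim}
a_+^T\Phi_A(G)a_+<a_-^T\Phi_A(G)a_-\qquad\text{for all }A\in\mathcal H .
\end{equation}
By \eqref{eq:inclusion}, the ratio $x_+/x_-$ then strictly decreases whenever it
exceeds $L/(1-\eta)$. Following backward the path through a maximizer of this
ratio on $\Lambda$ proves the bound on $\kappa_+$. The interval in the statement
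is $[x_-,Lx_+]$.

To prove \eqref{eq:claim}, put $X_A=A^{1/2}GA^{1/2}$, let $\Delta$ be the function
associated with $X_A$, and let $\psi(x)=\int(1+2tx)^{-1}\Delta$. Equations
\eqref{eq:Y} and \eqref{eq:moments}, with $A$ in place of $H$, give
\[
0\preceq A^{1/2}\Phi_A(G)A^{1/2}-X_A\psi(X_A)\preceq Lb_1I .
\]
The unit vectors $w_\pm=X_A^{1/2}A^{-1/2}a_\pm$ satisfy
\[
w_-^TX_Aw_-=a_-^TGAGa_-\le Lx_-,\qquad
w_+^TX_A^{-1}w_+=a_+^TA^{-1}a_+\le1/x_+ .
\]
The function $\psi$ is convex and decreasing, while $x\mapsto\psi(1/x)$ is concave
and increasing. Jensen's inequality therefore gives
\[
a_-^T\Phi_A(G)a_-\ge\psi(Lx_-),\qquad
a_+^T\Phi_A(G)a_+\le\psi(x_+)+Lb_1/x_+ .
\]
Since $\Delta\ge e^{-t\tr X_A}\ge e^{-tLdx_+}$ and $Lx_-<(1-\eta)x_+$,
\[
\psi(Lx_-)-\psi(x_+)\ge(x_+-Lx_-)\int2te^{-t(Ld+4)x_+}
>\frac{2\eta}{(Ld+4)^2x_+}=\frac{Lb_1}{x_+}.
\]
This proves \eqref{eq:claim}.
\end{proof}

\section{Examples}\label{sec:examples}

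In both examples the target is Gaussian and $\gamma=h_1=1$.

\subsection{Power-law spectrum}

Let $h_i=i^{-p}$ with $p>2$, so that $\kappa(H)=d^p$. Then
$m\le m_p:=\sum_{i\ge1}i^{-p/2}<\infty$. For $M\ge2m_p+1$ and every $d$, almost
surely
\[
\frac d{16(M+6)}\le\kappa_-\le\kappa_+\le1+\frac{2d}M .
\]
The upper bound is Corollary~\ref{cor:threshold}(i). The lower bound follows from
\eqref{eq:lower}, since $z_1\ge1$ and $z_d\le N/d$ for $N=4(M+6)>m$.

None of the matrices being averaged comes close to this. Each $\tilde G_k$ differs
from $I$ by a matrix of rank at most $2M$. For $d>4M$, Weyl's inequalities give
\[
\kappa(\tilde G_kH)\ge\frac{h_{2M+1}}{h_{d-2M}}=\Big(\frac{d-2M}{2M+1}\Big)^p .
\]
With $p=4$ and $M=5$, each L-BFGS matrix leaves a condition number of order at
least $d^4$, whereas their average attains order $d$.

\subsection{One flat direction}

Here the threshold can be found exactly.

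\begin{proposition}\label{prop:flat}
Let $d\ge4$ and $H=\diag(1,\dots,1,h)$ with $0<h<1$. If $2M<d-3$, then almost
surely
\[
\kappa_-\ge\Big(1-\frac{2M}{d-3}\Big)\kappa(H).
\]
If $2M>d-3$, then almost surely $\kappa_+\le C(d,M)$, with a constant independent
of $h$.
\end{proposition}

\begin{proof}
By Theorem~\ref{thm:align}, each $X\in\mathcal X$ is, after rescaling,
$\diag(1,\dots,1,x)$ with $0<x<1$. At a maximum or minimum of $x$, equation
\eqref{eq:balance} reads $F_{dd}=xF_{11}$. Put $g_l(j)=1-v_l(j)\in[0,1]$, so that
$g_1=\dots=g_{d-1}$, $g_1(0)=0$ and $g_d(0)=1-h$. Since
$I-Y_{j+1}=\E[P(I-Y_j)P]$,
\[
g_l(j+1)=(1-2\delta_l)g_l(j)+\sum_k\E[u_l^2u_k^2]\,g_k(j).
\]
By symmetry $\E u_1^2u_d^2=\delta_d/(d-1)$. Hence $g_1(j)\le j\delta_d/(d-1)$ and
$g_d(j)\ge1-h-2j\delta_d$. Using $1+2tx\ge(1+2t)^x$, we also have
\begin{equation}\label{eq:deltad}
\delta_d=x\int(1+2tx)^{-3/2}(1+2t)^{-(d-1)/2}\le\frac x{d-3+3x}.
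\end{equation}
At the maximum of $x$, therefore,
\[
x=F_{dd}+xg_1(M)\le h+M\Big(2+\frac x{d-1}\Big)\delta_d\le h+\frac{2Mx}{d-3},
\]
which proves the first statement.

As $x\to0$, dominated convergence gives $\delta_d=x/(d-3)+o(x)$ and
$\E u_d^4=\frac32x\int p_d(1-p_d)\Delta=o(x)$. So
$g_d(j+1)=(1-2\delta_d)g_d(j)+o(x)$ uniformly in $h$, and
$F_{dd}\ge2Mx/(d-3)-o(x)$. If $2M>d-3$, then $F_{dd}>x\ge xF_{11}$ for all $x$
below some $x_0(d,M)>0$. The minimum of $x$ is thus at least $x_0(d,M)$.
\end{proof}

In this example $m=d-1+\sqrt h$, so the threshold is asymptotically $m/2$. Thus
for $\gamma=h_1$, the factor $\lambda=4$ that multiplies $M+6$ in
\eqref{eq:lower} cannot be replaced by a number smaller than $2$.

\section{Conclusion}\label{sec:conclusion}

We have described the preconditioner that results from averaging L-BFGS matrices
along a Langevin path. For a Gaussian target it is a function of the Hessian,
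governed by a Riccati equation, and the memory needed to remove the dependence on
the condition number is of order $\tr\sqrt{H/\gamma}$. A smaller initial matrix
$\gamma^{-1}I$ can therefore take the place of a longer memory. The average itself
is a dense matrix, so the saving is in curvature pairs per update rather than in
total storage. Our bounds hold for all limit points; we have not proved that there
is only one, nor a rate of approach. These questions remain open, as does the case
in which $\gamma$ is computed from the newest curvature pair.

\end{document}
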